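\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp Boundary Observability for Degenerate Kolmogorov-Type Equations with Power Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $\partial_t\varphi-y^\gamma\partial_x\varphi-\partial_y(y^\alpha\partial_y\varphi)=0$ in $\T\times(0,1)$ with $\gamma>0$. The solution vanishes on the circle $y=1$, and its normal derivative is observed on this whole circle. At $y=0$ we impose either the Dirichlet condition ($0\le\alpha<1$) or zero flux ($0\le\alpha<2$). We determine all $(\alpha,\gamma,T)$ for which the state at time $T$ is observable. If $\alpha+\gamma<2$, observability holds for every $T>0$, and as $T\to0$ the logarithm of the best constant is equivalent to a multiple of $T^{-(2-\alpha+\gamma)/(2-\alpha-\gamma)}$, whose coefficient we identify. If $\alpha+\gamma=2$, it holds if and only if $T\ge T_*$, for an explicit $T_*>0$. If $\alpha+\gamma>2$, it fails for every $T$. As a consequence, the classical equation with drift $y^2\partial_x$ in $\T\times(-1,1)$ is observable from its whole boundary at the critical time $1/2$ itself.

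\medskip
\noindent\textbf{Keywords:} Boundary observability, Degenerate Kolmogorov-type equation, Critical time, Observability cost, Hardy space.
\end{abstract}

\section{Introduction}

The heat equation is null controllable in arbitrarily short time \cite{FI,LR}. For degenerate parabolic equations the answer depends on the strength of the degeneracy, whether it lies on the boundary \cite{CMV} or in the interior, as for the Grushin operator \cite{BCG}. By duality, these questions reduce to observability inequalities.

Let $\T=\mathbb R/(2\pi\mathbb Z)$, $\Lambda=(0,1)$ and $\Omega=\T_x\times\Lambda_y$. For $\gamma>0$ we consider
\begin{equation}\label{eq}
\begin{cases}
\partial_t\varphi-y^\gamma\partial_x\varphi-\partial_y(y^\alpha\partial_y\varphi)=0&\text{in }\Omega\times(0,T),\\
\varphi=0&\text{on }\{y=1\},\\
\varphi(0)=\varphi^0\in L^2(\Omega),
\end{cases}
\end{equation}
with one of two conditions at $y=0$. To each we attach an exponent $\rho$:
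\[
\begin{array}{llll}
\text{(D)}&0\le\alpha<1,&\varphi|_{y=0}=0,&\rho=1-\alpha;\\
\text{(N)}&0\le\alpha<2,&(y^\alpha\partial_y\varphi)|_{y=0}=0,&\rho=0.
\end{array}
\]
Let $\M(T)\in(0,\infty]$ be the best constant in
\begin{equation}\label{obs}
\|\varphi(T)\|_{L^2(\Omega)}^2\le\M(T)\int_0^T\|\partial_y\varphi(\cdot,1,t)\|_{L^2(\T)}^2\dd t .
\end{equation}

Yang, Gu, Zhou and Shokor \cite{YGZS} proved that $\M(T)<\infty$ for every $T>0$ in case (D) with $0<\alpha<1$ and $\gamma=1$. They left the case $\gamma=2$ undecided.

More is known for nondegenerate diffusion in $\T\times(-1,1)$. From a horizontal strip away from $y=0$, Beauchard \cite{B} obtained observability in every time for $\gamma=1$ and a positive minimal time for $\gamma=2$. Beauchard, Helffer, Henry and Robbiano \cite{BHHR} showed that it fails for integers $\gamma\ge3$. Koenig \cite{K} proved failure from vertical strips for $\gamma=2$. For boundary observation and $\gamma=2$, Dard\'e and Royer \cite{DR} proved observability for $T>1/2$ and its failure for $T<1/2$. They also treat more general quadratically degenerate drifts, but do not decide the critical time itself.

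The closest self-adjoint model is the Grushin equation with an inverse-square potential. For interior controls, Vanlaere \cite{V1,V2} found three regimes, computed the minimal time for strips in the critical regime, and bounded the cost from above in the subcritical one. After the change of variable $y\mapsto y^{1-\alpha/2}$, the time $T_*$ and the exponent $\sigma$ below have the same form as his.

In this paper we prove that, in both cases (D) and (N), $\M(T)$ is finite if and only if
\[
\alpha+\gamma<2,\qquad\text{or}\qquad\alpha+\gamma=2\ \text{ and }\ T\ge T_*:=\frac1{(2-\alpha)(1+2\rho)} .
\]
In the range $\alpha+\gamma<2$, which contains that of \cite{YGZS}, we also compute
\[
\lim_{T\to0}T^\sigma\log\M(T)\in(0,\infty),\qquad\sigma:=\frac{2-\alpha+\gamma}{2-\alpha-\gamma}.
\]

As in \cite{BCG,B,DR,YGZS}, we expand in Fourier series in $x$ and compare the cost of observing each mode with its dissipation. At $T=T_*$ the two exponential rates cancel, so powers of the frequency have to be tracked. We therefore use two other tools in place of Carleman estimates. First, we extend each mode by zero to the half-line, where the observation becomes a source term and an exact scaling is available. Second, we bound the resulting spectral coefficients by a Hardy space inequality.

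Several ingredients are borrowed. Complex scaling is classical; see \cite{Da}. Proposition~\ref{short} combines the sideways power series of the flatness method \cite{MRR} with time analyticity and an iteration in the spirit of \cite{Mi,AEWZ}. Proposition~\ref{hardy} adapts the point evaluation bound in de Branges spaces \cite{dB}. Koike and Laheurte \cite{KL} recently used Hardy spaces to find sharp times, including one endpoint, for a transport equation with vanishing viscosity.

Section~\ref{S2} contains the functional setting and the half-line analysis. Section~\ref{S3} gives two estimates in terms of the boundary trace, and Section~\ref{S4} treats observability. The main results are Theorem~\ref{modal}, Proposition~\ref{endpoint} and, for the full equation, Theorem~\ref{main}.

\section{Preliminaries}\label{S2}

Throughout, $\gamma>0$ and one of (D), (N) holds. Functions are complex-valued, $\|\cdot\|$ is the norm of $L^2(\Lambda)$, and $\langle f,v\rangle=\int_\Lambda fv\dd y$ is \emph{bilinear}. Unless stated otherwise, constants depend only on $\alpha,\gamma,\rho$. We set
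\[
q=2-\alpha,\quad b=\frac1{q+\gamma},\quad\beta=qb\in(0,1),\quad\kappa=\frac{1+2\rho}q,\quad d_0=\sqrt2\,b,\quad L=\frac2{\min\{q,1\}} .
\]

\subsection{Weighted Sobolev spaces}

Let $V$ consist of the $v\in L^2(\Lambda)$ with $\|v\|_V:=\|y^{\alpha/2}v'\|<\infty$ and $v(1)=0$, and with $v(0)=0$ in case (D). In case (D) this is the closure of $C_0^\infty(\Lambda)$ used in \cite{YGZS}. Integrating by parts on $(y_j,1)$, where $y_j\to0$ and $y_j|v(y_j)|^2\to0$, we get
\begin{equation}\label{poinc}
\|v\|^2=-2\re\int_\Lambda yv'\bar v\dd y\le2\|v\|_V\|y^{q/2}v\|,\qquad v\in V.
\end{equation}
Let $\A_0=-\partial_y(y^\alpha\partial_y)$ be the self-adjoint operator of the closed form $\|v\|_V^2$. By \eqref{poinc}, $\A_0\ge1/4$. Fix a real $\chi\in C^\infty([0,1])$ equal to $0$ near $0$ and to $1$ near $1$. Then
\begin{equation}\label{green}
\int_\Lambda y^\alpha v'z'\dd y=\langle\A_0v,z\rangle+v'(1)z(1),\qquad v\in D(\A_0),\ z\in V+\mathbb C\chi .
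\end{equation}
The choices $z=\bar v$ and $z=\chi$ give $\|v\|_V+|v'(1)|\le C\|\A_0v\|$.

\subsection{Mild solution and separation of variables}

For $k\in\mathbb Z$ let $\A_k=\A_0-\ii ky^\gamma$, with domain $D(\A_0)$. Its numerical range lies in $\{\re\lambda\ge1/4,\ |\im\lambda|\le|k|\}$. As $\A_k$ is a bounded perturbation of $\A_0$, the semigroup $e^{-t\A_k}$ is holomorphic in $\re t>0$. Its norm is at most $e^{-\re t/4+|k||\im t|}$. We always write
\[
u(t)=e^{-t\A_k}u(0),\qquad h(t)=\partial_yu(1,t).
\]
Apply Cauchy's estimate on the disc of centre $t$ and radius $\frac12\min\{\re t,(1+|k|)^{-1}\}$, and use $\A_0u=-\partial_tu+\ii ky^\gamma u$. This gives
\begin{equation}\label{smooth}
|h(t)|+\|u(t)\|_V\le C\Big(1+|k|+\frac1{\re t}\Big)e^{|k||\im t|}\|u(0)\|,\qquad\re t>0 .
\end{equation}

We also need an inhomogeneous estimate. Suppose that $\re g\ge0$ and $\partial_tr+(\A_0+gy^\gamma)r=G$, with $r(0)=0$ and $\|G(t)\|\le B$. Then
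\begin{equation}\label{inhom}
\|r(T)\|\le TB,\qquad\|\partial_yr(1,\cdot)\|_{L^2(0,T)}\le C\sqrt T(1+|g|T)B .
\end{equation}
The first bound follows from Duhamel's formula. The second follows from the first and from the energy inequality $\int_0^T\|\A_0r\|^2\le\int_0^T\|\partial_tr+\A_0r\|^2$.

The mild solution of \eqref{eq} is the function whose $k$th Fourier coefficient in $x$ is $\widehat\varphi_k(t)=e^{-t\A_k}\widehat\varphi_k^{\,0}$. As in \cite{YGZS}, the integral in \eqref{obs} is understood as the sum of the modal integrals, with values in $[0,\infty]$. Let $K_k(T)$ be the best constant in
\[
\|u(T)\|\le K_k(T)\|h\|_{L^2(0,T)} .
\]
It is nonincreasing in $T$, and $K_{-k}=K_k$ by conjugation. Parseval's identity gives
\begin{equation}\label{sup}
\M(T)=\sup_{k\ge0}K_k(T)^2 .
\end{equation}

\subsection{The half-line problem}

For $\lambda,g\in\mathbb C$, the equation
\begin{equation}\label{ode}
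-(y^\alpha\phi')'+gy^\gamma\phi=\lambda\phi
\end{equation}
has the solution
\[
\phi(y;\lambda,g)=y^\rho\sum_{j,l\ge0}a_{jl}(-\lambda y^q)^j(gy^{q+\gamma})^l .
\]
Here $a_{00}=1$, coefficients with a negative index vanish, and
\[
p(p+2\rho+\alpha-1)a_{jl}=a_{j-1,l}+a_{j,l-1},\qquad p=q(j+l)+\gamma l .
\]
If $n=j+l\ge1$, both $p$ and $p+2\rho+\alpha-1$ are at least $2n/L$. By induction, $0\le a_{jl}\le\binom nj(L/2)^{2n}/n!^2$. Hence $\phi$ is entire in $(\log y,\lambda,g)$, and
\begin{equation}\label{crude}
|y^{-\rho}\phi(y;\lambda,g)-1|\le\exp\big(L|y|^{q/2}\sqrt{|\lambda|+|g|}\big)-1,\qquad0<|y|\le1 .
\end{equation}
Complex values of $y$ are taken on the Riemann surface of the logarithm, and powers of $g$ are defined by the principal logarithm. The series also shows that
\begin{equation}\label{scale}
\phi(g^by;E,1)=g^{b\rho}\phi(y;g^\beta E,g).
\end{equation}
Near $y=0$, the flux $y^\alpha\phi'$ is bounded in case (D) and is $O(y)$ in case (N). So $y^\alpha\phi'v\to0$ along a sequence $y\to0$, for each $v\in V$. It follows that
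\begin{equation}\label{dom}
\phi-\phi(1)\chi\in D(\A_0),\qquad(1-\chi)\phi\in D(\A_0).
\end{equation}

Let $W$ consist of the functions on $(0,\infty)$ with $\int_0^\infty(y^\alpha|v'|^2+(1+y^\gamma)|v|^2)\dd y<\infty$, and with $v(0)=0$ in case (D). For $\re g>0$, let $\B_g$ be the operator in $L^2(0,\infty)$ associated with the closed sectorial form
\[
\mathfrak b_g(v,z)=\int_0^\infty(y^\alpha v'\bar z'+gy^\gamma v\bar z)\dd y,\qquad v,z\in W .
\]

\begin{lemma}\label{spec}
The self-adjoint operator $\B_1$ has compact resolvent and simple eigenvalues $0<E_0<E_1<\cdots$. Its normalized eigenfunctions are $\Phi_n=N_n\phi(\cdot;E_n,1)$ with $N_n>0$, and $\sum_{E_n\le R}N_n^2\le CR^\kappa$ for all $R>0$.
\end{lemma}

\begin{proof}
On the unit ball of $W$ we have $|v(y)|^2\le C(1+\int_y^1s^{-\alpha}\dd s)$ for $y\le1$. This bound is integrable because $\alpha<2$. Since also $y^\gamma\to\infty$ at infinity, Rellich's theorem shows that $W$ embeds compactly in $L^2(0,\infty)$. Clearly $E_0>0$.

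Let $\Phi$ be an eigenfunction with eigenvalue $E$, and let $\phi=\phi(\cdot;E,1)$. Both $(1-\chi)\Phi$ and $(1-\chi)\phi$ lie in $D(\A_0)$. The symmetry of $\A_0$ then forces the constant Wronskian $y^\alpha(\Phi'\phi-\Phi\phi')$ to vanish. So $\Phi$ is a multiple of $\phi$.

For the last claim we may assume $R\ge E_0$. Put $Y=(4L)^{-2/q}(1+R)^{-1/q}$. By \eqref{crude}, $\Phi_n(y)\ge N_ny^\rho/2$ on $(0,Y)$ whenever $E_n\le R$. Bessel's inequality for the indicator of $(0,Y)$ gives $\sum_{E_n\le R}N_n^2\le CY^{-1-2\rho}\le CR^\kappa$.
\end{proof}

For $\re g\ge0$, $g\ne0$, define
\[
\lambda_n=g^\beta E_n,\qquad m_n=g^{\beta\kappa}N_n^2,\qquad\phi_n=\phi(\cdot;\lambda_n,g).
\]
By Lemma~\ref{spec} and \eqref{crude}, uniformly in $g$,
\begin{equation}\label{count}
\sum_{|\lambda_n|\le R}|m_n|\le CR^\kappa,\qquad\re\lambda_n\ge\cos\Big(\frac{\pi\beta}2\Big)|\lambda_n|,\qquad\|\phi_n\|\le e^{L\sqrt{|\lambda_n|+|g|}} .
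\end{equation}
From now on, except in the next proof, these quantities are taken at $g=-\ii k$ with $k\ge1$. We put
\[
F_k(\lambda)=\phi(1;\lambda,-\ii k),\qquad c_0=E_0\cos(\pi\beta/2),
\]
so that $\re\lambda_0=c_0k^\beta$.

\begin{lemma}\label{expand}
For $k\ge1$, $u(0)=f\in D(\A_0)$ and $t>0$,
\[
\Big\|u(t)-\sum_{n\ge0}m_ne^{-t\lambda_n}\langle f,\phi_n\rangle\phi_n\Big\|\le Ce^t\|h\|_{L^2(0,t)} .
\]
\end{lemma}

\begin{proof}
We extend functions on $\Lambda$ by zero to $(0,\infty)$. For general $g$, denote the series by $\Sigma_g$. By \eqref{count} it converges in $L^2(\Lambda)$, locally uniformly on $\{\re g\ge0,\ g\ne0\}$. It is therefore continuous on this set and holomorphic in its interior.

\emph{Step 1.} We show that $\Sigma_g=(e^{-t\B_g}f)|_\Lambda$ for $\re g>0$. If $g>0$, a dilation shows that the functions $g^{b/2}\Phi_n(g^by)$ form an orthonormal eigenbasis of $\B_g$, with eigenvalues $\lambda_n$. By \eqref{scale} they equal $m_n^{1/2}\phi_n$, so the identity is the spectral theorem. The forms $\mathfrak b_g$ have a common domain and are locally uniformly sectorial. Thus the resolvent of $\B_g$ is holomorphic in $g$ \cite[Chapter VII, \S4]{Kato}, and so is the contour integral defining $e^{-t\B_g}$. The identity follows by analytic continuation.

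\emph{Step 2.} Let $\re g>0$. Put $u_g(t)=e^{-t(\A_0+gy^\gamma)}f$, $h_g=\partial_yu_g(1,\cdot)$ and $r(t)=u_g(t)-e^{-t\B_g}f$. Then $r(0)=0$, $r(t)\in W$, and \eqref{green} gives
\[
(\partial_tr,z)_{L^2(0,\infty)}+\mathfrak b_g(r,z)=h_g(t)\overline{z(1)},\qquad z\in W .
\]
Take $z=r$ and use $|r(1)|^2\le C\int_0^\infty(y^\alpha|r'|^2+|r|^2)\dd y$. By the inequalities of Young and Gronwall,
\[
\|u_g(t)-\Sigma_g\|\le\|r(t)\|_{L^2(0,\infty)}\le Ce^t\|h_g\|_{L^2(0,t)},
\]
with $C$ independent of $g$.

\emph{Step 3.} Let $g\to-\ii k$. Estimate \eqref{inhom} applies to $u_g-u$ with $B=|g+\ii k|\|f\|$. So $u_g(t)\to u(t)$ in $L^2(\Lambda)$ and $h_g\to h$ in $L^2(0,t)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{agmon}
For every $\eps>0$ there are $\delta\in(0,1)$ and $k_0\ge1/\delta$ such that, for $k\ge k_0$:

\textup{(1)} if $|\lambda|\le3\delta k$, then $|F_k(\lambda)|\le e^{(d_0+\eps)\sqrt k}$;

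\textup{(2)} if $|\lambda_n|\le\delta k$, then $\|\phi_n\|\le e^{\eps\sqrt k}$ and $|\phi_n(1)|+|\phi_n'(1)|\le e^{(\eps-d_0)\sqrt k}$.
\end{lemma}

\begin{proof}
\emph{Step 1. A first-order system.} Fix $\eta\in(0,1/5)$, put $\delta=\eta^{1+\gamma}/6$, and let $|\lambda|\le3\delta k$. In the variable $w=2b\,g^{1/2}y^{1/(2b)}$, equation \eqref{ode} reads
\[
\phi_{ww}=\phi+\mathcal R,\qquad\mathcal R=-\frac{\lambda}{gy^\gamma}\phi-\frac{b(\alpha+\gamma)}w\phi_w .
\]
Put $X_\pm=\phi\pm\phi_w$ and $|X|^2=|X_+|^2+|X_-|^2$. Then $\partial_wX_\pm=\pm(X_\pm+\mathcal R)$. For $|y|\ge\eta$ and large $k$, we have $|\mathcal R|\le\frac\eta2(|\phi|+|\phi_w|)\le\frac\eta2|X|$. In this region, along a segment of the $w$-plane with direction $e^{\ii\theta}$ and arclength $s$,
\begin{equation}\label{system}
\Big|\frac{\mathrm d}{\mathrm ds}|X_\pm|^2\mp2\cos\theta\,|X_\pm|^2\Big|\le\eta|X|^2 .
\end{equation}
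Moreover, \eqref{crude} and Cauchy's estimate on $|y-\eta|\le\eta/2$ give
\begin{equation}\label{init}
\sup_{0<y\le\eta}|\phi|+|X|_{y=\eta}\le C_\eta\exp(C\eta^{q/2}\sqrt k),
\end{equation}
where the constant in the exponent does not depend on $\eta$.

\emph{Step 2. Growth.} The interval $\eta\le y\le1$ corresponds to a segment of the ray $\arg w=-\pi/4$, of length at most $2b\sqrt k$. On it, $\frac{\mathrm d}{\mathrm ds}|X|^2\le(\sqrt2+2\eta)|X|^2$. Hence
\[
|F_k(\lambda)|\le|X|_{y=\eta}\,e^{(d_0+2b\eta)\sqrt k}.
\]
With \eqref{init} this proves (1), provided $\eta$ is small and then $k_0$ is large.

\emph{Step 3. Decay.} Let $\lambda=\lambda_n$ and $Q=|X_+|^2-|X_-|^2$. Suppose that $Q(w_0)>0$ at some point $w_0$ of the above segment. Move from $w_0$ in the direction $e^{\ii\pi/4}$ to the real axis, and then along that axis to $+\infty$. On this path $|w|\ge|w_0|$, so \eqref{system} gives
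\[
\frac{\mathrm dQ}{\mathrm ds}\ge(\sqrt2-2\eta)|X|^2\ge Q .
\]
Thus $Q\to+\infty$. For real $w$ we have $Q=2\partial_w|\phi|^2$, so $|\phi|\to\infty$. But by \eqref{scale}, $\phi$ is there a constant multiple of $\Phi_n((w/(2b))^{2b})$. This contradicts $\Phi_n\in L^2(0,\infty)$.

Consequently $|X|^2\le2|X_-|^2$ on the segment, and \eqref{system} gives $\frac{\mathrm d}{\mathrm ds}|X_-|^2\le-(\sqrt2-2\eta)|X_-|^2$ there. For $\eta\le y\le1$ we obtain
\[
|X|\le\sqrt2\,|X|_{y=\eta}\exp\Big(-(d_0-2b\eta)\big(y^{1/(2b)}-\eta^{1/(2b)}\big)\sqrt k\Big).
\]
At $y=1$ we have $|\phi'|=\sqrt k\,|\phi_w|$. So (2) follows from \eqref{init}, again for small $\eta$ and large $k_0$.
\end{proof}

\section{Boundary estimates}\label{S3}

\subsection{A rough observability estimate}

\begin{proposition}\label{short}
There is $C_0>0$ such that, for all $k\in\mathbb Z$ and $T>0$,
\[
K_k(T)\le\exp\big(C_0\max\{T^{-1},\sqrt{1+|k|}\}\big).
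\]
\end{proposition}

\begin{proof}
By monotonicity we may assume $T\le(1+|k|)^{-1/2}$. We may also assume that $H:=\|h\|_{L^2(0,T)}$ is finite. In Steps 1--3 we fix $0<t\le T$ and take $\|u(0)\|=1$. Note that $t\le1$ and $|k|\le t^{-2}$.

\emph{Step 1. Derivatives of the trace.} Let $G$ be holomorphic with $|G|\le1$ in $\{|z-1|<3/4\}$. Then $|G'|\le4$ on $[1/2,1]$, so $\sup_{[1/2,1]}|G|^2\le C\|G\|_{L^2(1/2,1)}$. By the two-constants theorem,
\[
\sup_{|z-1|\le1/4}|G|\le C\|G\|_{L^2(1/2,1)}^\theta
\]
for an absolute $\theta\in(0,1)$. By \eqref{smooth}, this applies to $G(z)=e^{-C/t}h(tz)$. Cauchy's estimates then give
\begin{equation}\label{hder}
|h^{(n)}(t)|\le B\,n!\,(4/t)^n\quad(n\ge0),\qquad B=e^{C/t}\|h\|_{L^2(0,t)}^\theta .
\end{equation}

\emph{Step 2. Integration from the boundary.} Put $u_n=\partial_t^nu(\cdot,t)$. Then
\[
(y^\alpha u_n')'=u_{n+1}-\ii ky^\gamma u_n,\qquad u_n(1)=0,\qquad u_n'(1)=h^{(n)}(t).
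\]
Regard $f_n=y^{\alpha/2}|u_n|$ and $p_n=|y^\alpha u_n'|$ as functions of $s=\int_y^1\xi^{-\alpha/2}\dd\xi<L$. Then $p_n(s)\le|h^{(n)}(t)|+\int_0^s(f_{n+1}+|k|f_n)$. Since $y^{\alpha/2}$ is nondecreasing in $y$, we also have $f_n(s)\le\int_0^sp_n$. Therefore
\[
f_n(s)\le s|h^{(n)}(t)|+\int_0^s(s-s')(f_{n+1}+|k|f_n)(s')\dd s' .
\]
After $J$ iterations,
\[
f_0(s)\le\sum_{j<J}\frac{L^{2j+1}}{(2j+1)!}\sum_{l\le j}\binom jl|k|^{j-l}|h^{(l)}(t)|+\frac{L^{2J}}{(2J)!}\sum_{l\le J}\binom Jl|k|^{J-l}\sup_{[0,s]}f_l .
\]
Cauchy's estimates in $V$ give $\sup_{[0,s]}f_l\le C_{s,t}\,l!\,(4/t)^l$. So the last term is at most $C_{s,t}L^{2J}(|k|+4J/t)^J/(2J)!$, which tends to $0$. Using \eqref{hder} and $j^j/(2j)!\le1/j!$, we find
\[
\sup f_0\le B\sum_{j\ge0}\frac{L^{2j+1}}{(2j+1)!}\Big(|k|+\frac{4j}t\Big)^j\le BL\big(e^{L\sqrt{2|k|}}+e^{8L^2/t}\big)\le Be^{C/t}.
\]

\emph{Step 3. Interpolation.} We have $\|yu(t)\|\le\sup f_0$ and $\|u(t)\|\le1$. By \eqref{poinc} and H\"older's inequality, $\|u(t)\|^2\le2\|u(t)\|_V\|yu(t)\|^{q/2}$. Also $\|u(t)\|_V\le e^{C/t}$ by \eqref{smooth}. Put $\vartheta=\theta q/4$. By homogeneity, every solution satisfies
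\begin{equation}\label{interp}
\|u(t)\|\le e^{C/t}\|h\|_{L^2(0,t)}^\vartheta\|u(0)\|^{1-\vartheta},\qquad0<t\le T .
\end{equation}

\emph{Step 4. Iteration.} Let $a=1-\vartheta/2$. Apply \eqref{interp} on the intervals $(a^{j+1}T,a^jT)$ for $0\le j<J$, and use $\|u(a^JT)\|\le\|u(0)\|$. This gives
\[
\|u(T)\|\le\exp\bigg(\frac C{(1-a)T}\sum_{j<J}\Big(\frac{1-\vartheta}a\Big)^j\bigg)H^{1-(1-\vartheta)^J}\|u(0)\|^{(1-\vartheta)^J}.
\]
Since $1-\vartheta<a$, letting $J\to\infty$ yields $\|u(T)\|\le e^{C_0/T}H$.
\end{proof}

\subsection{A Hardy space estimate}

\begin{proposition}\label{hardy}
Let $k\ge1$, $s>0$ and $u(0)=f\in D(\A_k^2)$. For $\re\lambda\ge0$,
\[
|\langle f,\phi(\cdot;\lambda,-\ii k)\rangle|\le\frac{|F_k(-\bar\lambda-2s)|}{\sqrt{2s}}\,\|e^{-st}h\|_{L^2(0,\infty)} .
\]
\end{proposition}

\begin{proof}
Write $\phi=\phi(\cdot;\lambda,-\ii k)$ and $U(\lambda)=\langle f,\phi\rangle$. By \eqref{crude}, $U$ and $F_k$ are entire functions of order at most $1/2$.

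\emph{Step 1.} By \eqref{dom}, each zero $\mu_j$ of $F_k$ is an eigenvalue of $\A_k$. Hence $\re\mu_j\ge1/4$ and $|\im\mu_j|\le k$. Hadamard's theorem gives $F_k(\lambda)=F_k(0)\prod_j(1-\lambda/\mu_j)$. If $\re\lambda\le0$ and $|\lambda|\ge2k$, then
\[
|\mu_j-\lambda|^2-|\mu_j|^2\ge|\lambda|^2-2k|\lambda|\ge0,
\]
so $|F_k(\lambda)|\ge|F_k(0)|$. It follows that $\inf_{\re\lambda\le0}|F_k(\lambda)|>0$.

\emph{Step 2.} By \eqref{green} and \eqref{dom}, $\langle(\A_k-\lambda)v,\phi\rangle=-v'(1)F_k(\lambda)$ for $v\in D(\A_0)$. Therefore
\[
\partial_t\big(e^{\lambda t}\langle u,\phi\rangle\big)=F_k(\lambda)e^{\lambda t}h .
\]
Since $f\in D(\A_k^2)$, the function $h$ is $C^1$ on $[0,\infty)$, and $u,h,h'$ decay exponentially. Integration gives
\begin{equation}\label{laplace}
U(\lambda)=-F_k(\lambda)\int_0^\infty e^{\lambda t}h(t)\dd t,\qquad\re\lambda\le0 .
\end{equation}

\emph{Step 3.} Define
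\[
G(\lambda)=U(\lambda)\big/\,\overline{F_k(-\bar\lambda-2s)} .
\]
By Step 1, $G$ is holomorphic and of order at most $1/2$ in $\re\lambda\ge-s$. On the line $\lambda=-s+\ii\omega$ we have $-\bar\lambda-2s=\lambda$. So \eqref{laplace} gives
\[
|G(-s+\ii\omega)|=\Big|\int_0^\infty e^{\ii\omega t}e^{-st}h(t)\dd t\Big|=O\big((1+|\omega|)^{-1}\big).
\]
By the Phragm\'en--Lindel\"of principle, $(\lambda+s+1)G(\lambda)$ is bounded in the half-plane. Cauchy's formula therefore applies on its boundary. With the Cauchy--Schwarz inequality and Plancherel's identity, it yields
\[
|G(\lambda)|\le\frac1{2\pi}\int_{\mathbb R}\frac{|G(-s+\ii\omega)|}{|\lambda+s-\ii\omega|}\dd\omega\le\frac{\|e^{-st}h\|_{L^2(0,\infty)}}{\sqrt{2(\re\lambda+s)}} .\qedhere
\]
\end{proof}

\section{Observability}\label{S4}

\subsection{A two-sided estimate for each mode}

The size of $K_k(T)$ is governed by the function
\[
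\mathcal H_T(k)=d_0\sqrt k-c_0Tk^\beta .
\]

\begin{theorem}\label{modal}
Let $\gamma>0$ and assume \textup{(D)} or \textup{(N)}. For all $\eps,T_0>0$ there is $C>0$ such that, for $k\ge1$ and $0<T\le T_0$,
\[
C^{-1}e^{\mathcal H_T(k)-\eps\sqrt k}\le1+K_k(T)\le e^{C/T}+Ce^{\mathcal H_T(k)+\eps\sqrt k}.
\]
\end{theorem}

\begin{proof}
Take $\delta,k_0$ from Lemma~\ref{agmon}. Constants may now depend on $\eps$ and $T_0$. It suffices to prove the bounds with $3\eps$ in place of $\eps$.

\emph{Step 1. The lower bound.} Bounded values of $k$ are covered by the choice of $C$. So assume $k\ge k_0$ and $|\lambda_0|\le\delta k$, which holds for large $k$ since $\beta<1$. Take $u(0)=f=\phi_0-\phi_0(1)\chi\in D(\A_0)$. Then $\|(\A_k-\lambda_0)f\|\le Ck|\phi_0(1)|$. Apply \eqref{inhom} to $r=u-e^{-\lambda_0t}f$ and use Lemma~\ref{agmon}(2). We get
\[
\|u(T)-e^{-\lambda_0T}\phi_0\|+\|h\|_{L^2(0,T)}\le Ck^2e^{(\eps-d_0)\sqrt k}.
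\]
By \eqref{crude}, $|\phi_0(y)|\ge y^\rho/2$ for $0<y\le ck^{-1/q}$, so $\|\phi_0\|\ge ck^{-\kappa/2}$. Hence
\[
ck^{-\kappa/2}e^{-c_0Tk^\beta}\le C(1+K_k(T))k^2e^{(\eps-d_0)\sqrt k},
\]
which gives the lower bound.

\emph{Step 2. Reduction of the upper bound.} Let $M\ge\max\{2,T_0\sqrt{k_0}\}$ be a large constant, to be fixed in Steps 3 and 4. If $T\sqrt k\le M$, Proposition~\ref{short} gives $K_k(T)\le e^{2C_0M/T}$, which suffices.

Assume now that $T\sqrt k>M$, and put $\tau=(1+k)^{-1/2}$. Then $k\ge k_0$ and
\[
T-\tau\ge\frac T2\ge\frac M{2\sqrt k}\ge\tau .
\]
Let $u$ be a solution with $H:=\|h\|_{L^2(0,T)}<\infty$, and put $f=u(\tau)\in D(\A_k^2)$. By Proposition~\ref{short}, $\|f\|\le e^{2C_0\sqrt k}H$. Lemma~\ref{expand}, applied on $(\tau,T)$, gives
\begin{equation}\label{Sn}
\|u(T)\|\le CH+\sum_{n\ge0}S_n,\qquad S_n=|m_n|e^{-(T-\tau)\re\lambda_n}|\langle f,\phi_n\rangle|\,\|\phi_n\| .
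\end{equation}

\emph{Step 3. The terms with $|\lambda_n|>\delta k$.} For these $n$, \eqref{count} gives
\[
\|f\|\|\phi_n\|^2\le e^{C_\delta|\lambda_n|/\sqrt k}H,\qquad(T-\tau)\re\lambda_n\ge\frac M2\cos\Big(\frac{\pi\beta}2\Big)\frac{|\lambda_n|}{\sqrt k},
\]
with $C_\delta$ independent of $M$. We require $\frac M2\cos(\pi\beta/2)\ge C_\delta+1$. Since $|\lambda_n|/\sqrt k\ge\sqrt{\delta|\lambda_n|}$, the first bound in \eqref{count} yields
\begin{equation}\label{high}
\sum_{|\lambda_n|>\delta k}S_n\le H\sum_{n\ge0}|m_n|e^{-\sqrt{\delta|\lambda_n|}}\le CH .
\end{equation}

\emph{Step 4. The terms with $|\lambda_n|\le\delta k$.} For $t\ge T$, \eqref{smooth} gives
\[
|h(t)|\le Ck\|u(T-\tau)\|\le CkK_k(T-\tau)H .
\]
Apply Proposition~\ref{hardy} to $u(\tau+\cdot)$, and split the integral at time $T$. For every $s\ge1$,
\begin{equation}\label{coef}
|\langle f,\phi_n\rangle|\le\frac C{\sqrt s}|F_k(-\bar\lambda_n-2s)|\Big[1+ke^{-s(T-\tau)}K_k(T-\tau)\Big]H .
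\end{equation}
Choose $s=\delta k$ and require $\delta M/2\ge2C_0+1$. Since $K_k(T-\tau)\le e^{2C_0\sqrt k}$, the bracket is at most $2$. Also $|\bar\lambda_n+2s|\le3\delta k$. So Lemma~\ref{agmon} gives
\begin{equation}\label{low}
S_n\le C|m_n|e^{(d_0+2\eps)\sqrt k-(T-\tau)\re\lambda_n}H\qquad\text{if }|\lambda_n|\le\delta k .
\end{equation}
Here $\re\lambda_n\ge c_0k^\beta$ and $\tau k^\beta=o(\sqrt k)$, and the sum of these $|m_n|$ is at most $Ck^\kappa$. Together with \eqref{Sn} and \eqref{high}, this proves $K_k(T)\le C+Ce^{\mathcal H_T(k)+3\eps\sqrt k}$.
\end{proof}

\subsection{The critical time}

In this subsection $\alpha+\gamma=2$, that is, $\gamma=q$. Then $\beta=1/2$ and $d_0=1/(\sqrt2q)$. Put $Z=2\sqrt g\,y^q/q$. The substitution $\phi=y^\rho e^{-Z/2}P(Z)$ turns \eqref{ode} into Kummer's equation
\[
ZP''+(\kappa-Z)P'-aP=0,\qquad a=\frac\kappa2-\frac\lambda{2q\sqrt g} .
\]
Since $y^{-\rho}\phi$ is a power series in $y^q$ with constant term $1$, we have
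\begin{equation}\label{kummer}
\phi(y;\lambda,g)=y^\rho e^{-Z/2}\,{}_1F_1(a;\kappa;Z).
\end{equation}
Taking $g=1$ and $a=0$ shows that $y^\rho e^{-y^q/q}$ is an eigenfunction of $\B_1$ with eigenvalue $q\kappa$. It is positive, so it is the ground state. Thus
\begin{equation}\label{crit}
E_0=q\kappa=1+2\rho,\qquad\frac{d_0}{c_0}=T_*,\qquad\mathcal H_T(k)=d_0\Big(1-\frac T{T_*}\Big)\sqrt k .
\end{equation}
At $T=T_*$, Theorem~\ref{modal} only gives $K_k(T_*)\le C_\eps e^{\eps\sqrt k}$. We now remove this loss.

\begin{proposition}\label{endpoint}
If $\alpha+\gamma=2$ and \textup{(D)} or \textup{(N)} holds, then $\sup_kK_k(T_*)<\infty$.
\end{proposition}

\begin{proof}
By Proposition~\ref{short} it suffices to consider large $k$. Choose $\eps>0$ with
\[
2\eps<\frac{T_*}{\sqrt2}\min\{q,E_1-E_0\},
\]
and follow Steps 2--4 above with $T=T_0=T_*$. Note that $\tau\sqrt k\le1$, and that $\re\lambda_n\ge E_1\sqrt{k/2}$ for $n\ge1$. By \eqref{high}, \eqref{low} and \eqref{crit},
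\[
\sum_{n\ge1}S_n\le CH+Ck^\kappa e^{(2\eps-T_*(E_1-E_0)/\sqrt2)\sqrt k}H\le CH .
\]

It remains to bound $S_0$. We use \eqref{coef} with the smaller weight $s=q\sqrt{k/2}$. Theorem~\ref{modal} gives $K_k(T_*-\tau)\le Ce^{\eps\sqrt k}$. By the choice of $\eps$, the bracket in \eqref{coef} is still bounded.

We have $\sqrt g=\sqrt k\,e^{-\ii\pi/4}$ and $\lambda_0=q\kappa\sqrt g$. For $\lambda=-\bar\lambda_0-2s$, the parameter in \eqref{kummer} is therefore
\[
a=\frac{(\kappa+1)(1+\ii)}2,
\]
which does not depend on $k$. For this fixed $a$,
\[
{}_1F_1(a;\kappa;Z)\sim\frac{\Gamma(\kappa)}{\Gamma(a)}e^ZZ^{a-\kappa}\qquad\text{as }Z\to\infty,\ |\arg Z|\le\pi/4;
\]
see \cite[\S13.7]{NIST}. Taking $Z=2\sqrt g/q$, we obtain
\[
|F_k(-\bar\lambda_0-2s)|\le Ck^{(1-\kappa)/4}e^{d_0\sqrt k}.
\]
Since $s^{-1/2}=Ck^{-1/4}$, \eqref{coef} gives $|\langle f,\phi_0\rangle|\le Ck^{-\kappa/4}e^{d_0\sqrt k}H$.

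Finally, $\phi_0=y^\rho e^{-\sqrt g\,y^q/q}$, so $\|\phi_0\|\le Ck^{-\kappa/4}$. Also $|m_0|=N_0^2k^{\kappa/2}$ and $T_*\re\lambda_0=d_0\sqrt k$. Hence
\[
S_0\le C\,k^{\kappa/2}\cdot e^{-d_0\sqrt k}\cdot k^{-\kappa/4}e^{d_0\sqrt k}H\cdot k^{-\kappa/4}=CH,
\]
and \eqref{Sn} gives $\|u(T_*)\|\le CH$.
\end{proof}

\subsection{Observability of the full equation}

\begin{theorem}\label{main}
Let $\gamma>0$ and assume \textup{(D)} or \textup{(N)}. Let $\M(T)$ be the best constant in \eqref{obs}.

\textup{(1)} If $\alpha+\gamma<2$, then $\M(T)<\infty$ for every $T>0$. With $\sigma=\frac{2-\alpha+\gamma}{2-\alpha-\gamma}$ and $\beta=\frac{2-\alpha}{2-\alpha+\gamma}$,
\begin{equation}\label{limit}
\lim_{T\to0}T^\sigma\log\M(T)=\frac{\sqrt2}{(2-\alpha)\sigma}\Big(\sqrt2\,(2-\alpha)E_0\cos\frac{\pi\beta}2\Big)^{-\sigma}.
\end{equation}
Here $E_0$ is the first eigenvalue of $-\partial_y(y^\alpha\partial_y)+y^\gamma$ on $(0,\infty)$, with the given condition at $0$.

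\textup{(2)} If $\alpha+\gamma=2$, then $\M(T)<\infty$ if and only if $T\ge T_*$, where
\[
T_*=\frac1{(2-\alpha)(3-2\alpha)}\ \text{ in case \textup{(D)}},\qquad T_*=\frac1{2-\alpha}\ \text{ in case \textup{(N)}}.
\]

\textup{(3)} If $\alpha+\gamma>2$, then $\M(T)=\infty$ for every $T>0$.
\end{theorem}

\begin{proof}
We use \eqref{sup}. The zero mode is covered by Proposition~\ref{short}, which gives $K_0(T)\le e^{C_0\max\{1/T,1\}}$. The three cases correspond to $\beta>1/2$, $\beta=1/2$ and $\beta<1/2$.

\emph{Step 1.} Let $\beta>1/2$. Then $\sigma=1/(2\beta-1)>1$. For $A>0$, the function $\xi\mapsto A\xi-c_0T\xi^{2\beta}$ attains its maximum on $(0,\infty)$ at $\xi_T=(A/(2\beta c_0T))^\sigma$. The maximum equals $J(A)T^{-\sigma}$, where
\[
J(A)=\frac A{2\beta\sigma}\Big(\frac A{2\beta c_0}\Big)^\sigma .
\]
Theorem~\ref{modal} therefore gives
\[
\M(T)^{1/2}\le e^{C/T}+Ce^{J(d_0+\eps)T^{-\sigma}}<\infty,\qquad0<T\le T_0 .
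\]
Since $\sigma>1$, we get $\limsup_{T\to0}T^\sigma\log\M(T)\le2J(d_0+\eps)$.

For the converse, take $A=d_0-\eps>0$ and $k=\lceil\xi_T^2\rceil$. Then $\sqrt k/\xi_T\to1$ as $T\to0$. The lower bound in Theorem~\ref{modal} gives $\liminf_{T\to0}T^\sigma\log\M(T)\ge2J(d_0-\eps)$. Letting $\eps\to0$ shows that the limit is $2J(d_0)$. As $d_0/\beta=\sqrt2/q$, this is \eqref{limit}.

\emph{Step 2.} Let $\beta=1/2$. For $T\ge T_*$, use Proposition~\ref{endpoint} and the monotonicity of $K_k$. For $T<T_*$, Theorem~\ref{modal} and \eqref{crit} give $k^{-1/2}\log K_k(T)\to d_0(1-T/T_*)>0$. Hence $\M(T)=\infty$.

\emph{Step 3.} Let $\beta<1/2$. Theorem~\ref{modal} gives $k^{-1/2}\log K_k(T)\to d_0>0$ for every $T>0$. Hence $\M(T)=\infty$.
\end{proof}

\begin{corollary}
The equation $\partial_t\varphi+y^2\partial_x\varphi-\partial_y^2\varphi=0$ in $\T\times(-1,1)$, with Dirichlet conditions, is observable in time $T$ through its normal derivative on $\T\times\{-1,1\}$ if and only if $T\ge1/2$.
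\end{corollary}

\begin{proof}
Replace $x$ by $-x$, and split $\varphi$ into its even and odd parts in $y$. They solve \eqref{eq} with $\alpha=0$ and $\gamma=2$, under (N) and (D) respectively. The squared norm of the state and the squared norm of the observation both split into the contributions of the two parts. By Theorem~\ref{main}(2), the two thresholds are $1/2$ and $1/6$, and both are attained.
\end{proof}

\begin{remark}
(1) In the corollary, the cases $T\ne1/2$ are due to Dard\'e and Royer \cite{DR}. The new case is $T=1/2$.

(2) In the setting of \cite{YGZS}, namely (D) with $0<\alpha<1$, the choice $\gamma=1$ gives $\sigma=(3-\alpha)/(1-\alpha)$. For $\gamma=2$, observability fails in every time. This decides the case left open there.

(3) The proofs use the exact power form of the coefficients and observation on the whole circle $y=1$. More general coefficients and interior observation are not treated here.
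\end{remark}

\end{document}
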